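\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newenvironment{pf}{\noindent{\bf Proof:}}{\hspace*{\fill}$\Box$\par\medskip}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\om}{\omega}

\begin{document}
\title{Two Dichotomies for the Queue Sizes of Max-Weight in Adversarial Wireless Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Max-Weight protocol is stable in subcritically loaded adversarial wireless networks, but its queues can be exponentially large. Lim, Jung and Andrews asked for simple conditions on the rate sets that exclude this behavior. We give necessary and sufficient conditions in two models.

In the first model, $n$ single-hop links of unit rate have a fixed connected conflict graph, and the adversary injects traffic and switches links on and off. If the graph is complete, the worst-case queue size is $\Theta(n)$. For \emph{every} other connected graph, even a path, it is $2^{\Omega(n)}$, at a load that is an absolute constant below one. For bounded interference degree this is tight up to the constant in the exponent. For switches and grids the lower bound holds at every positive load, although greedy scheduling has polynomial queues there at loads up to $1/3$.

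The second model is a multi-hop network with one destination and with non-zero rates between fixed constants. The queues are polynomial if, in each slot, every chain of cuts is maximized by a single rate vector. For single-hop traffic this says that the rate region is a polymatroid. For mobile networks generated by a finite family of rate sets closed under jamming, the condition is exact: the queues are $O(n)$ if it holds, and can be $2^{\Omega(n)}$ at a constant load below one if it fails. With two destinations, exponential queues occur even without interference.
\end{abstract}

\section{Introduction}
We study how much buffer space the Max-Weight protocol \cite{TE,AL} needs when traffic and channel conditions are chosen by an adversary. Lim, Jung and Andrews \cite{LJA} proved that its queues stay bounded under arbitrary interference, provided that some offline schedule carries the traffic with spare capacity. Adapting an example of Andrews and Zhang \cite{AZ}, they also showed that the queues can be exponential in the number of links. Their adversary repeatedly offers one queue exactly half the rate of a shorter one. They noted that this choice of rates is very specific, and asked for simple conditions on the rate sets under which large queues cannot occur.

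Some such conditions are known. Queues are polynomial in static wired networks \cite{AKOR}. They are also polynomial in dynamic networks with one destination and unit edges that do not interfere \cite{ABBS,AKK}. Kuszmaul and Westover \cite{KW} found a backlog of $\Theta(n)$ when any $p$ out of $n$ queues may be served and the adversary varies $p$. For dynamic networks with several destinations and no interference, stability was proved in \cite{AJS}. These results do not give the queue size for the usual wireless model of unit-rate links and a conflict graph.

In this paper we show that exponential queues need no special rates and no special topology. An adversary that merely switches links on and off can create them on every connected conflict graph except the complete one, once the load exceeds an absolute constant below one. We then identify the property that makes the complete graph different. It is sufficient for polynomial queues in all networks with one destination, and it is necessary in mobile ones.

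\subsection{Discussion}
Max-Weight compares sums of queues. Suppose that link $c$ conflicts with links $a$ and $b$, which do not conflict with each other. Then queues of height $h$ at $a$ and $b$ let the adversary raise $c$ towards $2h$. The transfer of backlog in this three-link system was studied for heavy-tailed traffic in \cite{MMT}. If a graph contains many such triples, each feeding the next, heights can be doubled repeatedly.

A general graph presents two obstacles. On a path, the only way forward from $c$ leads through $b$, which is drained in order to raise $c$. We overcome this with a sequence of moves on four consecutive links that raises their \emph{average} height. In a tree, the adversary must often return through links that it has already used, and each return costs height. We show that any unused connected region of $s$ links yields a gain superpolynomial in $s$, while reaching the next region costs a factor $O(s)$ on average.

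Our positive results use invariants on the total size of the $k$ tallest queues, a method that we take from \cite{AKK,KW}. Adversaries that call weaker adversaries as subroutines appear in \cite{AZ,LJA,KW}.

\subsection{Why these models make sense}
Switching links on and off is the simplest kind of channel variation. It describes jamming and link failures in a network whose geometry does not change. Our mobile model describes the opposite situation, in which a few local configurations, with arbitrary rates and interference, recur among different groups of nodes.

All our statements concern the worst case. The adversaries run for at least exponential time, as they must. The constants $\ep_0$ and $c_0$ in Theorem~\ref{t:graph} are very small. Section~\ref{s:sizes} gives explicit exponents, valid at every load, for standard networks.

\subsection{The Model}
We use the model of \cite{LJA}. Time is slotted and the network is a directed graph. A destination is a set of nodes. Node $v$ holds an amount $q_{v,d}$ of data for destination $d$, with $q_{v,d}=0$ for $v\in d$. All queues start empty. In slot $t$ the adversary injects data and offers a compact set $R(t)$ of feasible edge rate vectors. Non-zero rates are at least $R_{\min}$, and $\sum_e r_e\le F$ for all $r\in R(t)$.

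\begin{definition}
Let $\om\ge1$ be an integer and $0<\ep<1$. An adversary is $A(\om,\ep)$ if some offline schedule, using rate vectors $r^*(t)\in R(t)$, has two properties. It delivers at least a fraction $1-\ep/2$ of each packet during the $\om$ slots that begin with its injection. In each window $[j\om,(j+1)\om)$ it sends at most $(1-\ep)\sum_t r^*_e(t)$ over each edge $e$. We call $\la=1-\ep$ the \emph{load}.
\end{definition}

For the adversaries that we construct, the offline schedule delivers all the data and sends at most $\la r_e^*(t)$ in every slot. They therefore remain valid for larger $\om$ and smaller $\ep$.

\emph{Conflict graphs.} The vertices of a conflict graph $G$ are $n$ single-hop links, each with its own queue. The receivers together form one destination. In each slot the adversary switches on a set of links, and any independent set of these may transmit at rate $1$. Let $N[v]$ be the closed neighborhood of $v$. The \emph{interference degree} $\kappa$ is the largest size of an independent set contained in some $N[v]$. Let $Q(G)$ be the supremum of the queue sizes of Max-Weight over all times and all $A(\om,\ep)$ adversaries.

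\begin{theorem}\label{t:graph}
There are absolute constants $\ep_0,c_0,C>0$ such that the following holds for every connected conflict graph $G$ with $n$ links.
\begin{itemize}
\item[(a)] If $G$ is complete, then $\la n/2\le Q(G)\le Cn(\om+1/\ep)$.
\item[(b)] If $G$ is not complete and $\ep\le\ep_0$, then $Q(G)\ge c_02^{c_0n}$, even for $\om=1$.
\item[(c)] In all cases $Q(G)\le\om\,(C\sqrt\kappa/\ep)^{n+1}$.
\end{itemize}
\end{theorem}

Max-Weight treats the components of a graph separately. Hence, for fixed $\kappa$, $\om$ and $\ep\le\ep_0$, a family of conflict graphs has polynomial queues if and only if its non-complete components have $O(\log n)$ links.

\emph{General rate sets.} Consider a network with one destination and $n$ nodes outside it, which we call \emph{ordinary}. For a set $S$ of ordinary nodes, let $r(\partial S)$ be the total rate on the edges leaving $S$. Put $f(S)=\max_{r\in R}r(\partial S)$, and write $f_t$ when $R=R(t)$.

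\begin{definition}
A rate set $R$ is \emph{nested} if for every chain $S_1\supset\dots\supset S_m$ some $r\in R$ satisfies $r(\partial S_i)=f(S_i)$ for all $i$.
\end{definition}

Edges that do not interfere give a nested set, whatever their rates. For single-hop traffic, being nested is Edmonds' greedy property \cite{Ed}: it holds exactly when the downward closed convex hull of $R$ is a polymatroid. Examples are matroid constraints and the corner points of a Gaussian multiple-access channel \cite{TH}.

A \emph{pattern} is a finite rate set on a directed graph consisting of some ordinary nodes and the destination. A family $\mathcal R$ of patterns defines a \emph{mobile network} on $n$ ordinary nodes. In each slot the adversary chooses a pattern and places it on any distinct nodes, and all other rates are zero. The family is \emph{closed under jamming} if setting the rate of an edge to zero throughout a pattern gives another member. We assume that some pattern has a positive rate into the destination, since otherwise no traffic is admissible.

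\begin{theorem}\label{t:nested}
Suppose that there is one destination.
\begin{itemize}
\item[(a)] If every $R(t)$ is nested, then under any $A(\om,\ep)$ adversary the queues of Max-Weight are $O\big(nF(\om+F/(\ep R_{\min}))\big)$.
\item[(b)] Let $\mathcal R$ be a finite family of patterns closed under jamming. If all its members are nested, the queues in the mobile network are $O(n)$ for all fixed $\om$ and $\ep$. Otherwise there are $\om$ and $\ep>0$, depending only on $\mathcal R$, for which an $A(\om,\ep)$ adversary creates a queue of size $2^{\Omega(n)}$.
\end{itemize}
\end{theorem}

The restriction to one destination cannot be dropped.

\begin{theorem}\label{t:two}
Consider $n$ ordinary nodes and two destination nodes. In each slot the adversary may offer at most one directed edge, of rate $1$. For every fixed load $\la\in(0,1)$, an $A(\om,\ep)$ adversary with $\om=O(1/\la)$ makes Max-Weight build a queue of size $2^{\Omega(n)}$.
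\end{theorem}

\subsection{The Protocol}
We use the version of Max-Weight in \cite{LJA}. Each slot has three steps.
\begin{enumerate}
\item Choose $r\in R(t)$ and a destination $d$ for each edge $e=(u,v)$ so as to maximize $\sum_e\sigma_e\Delta_e$, where
$$\Delta_e=(q_{u,d}-q_{v,d})^+,\qquad \sigma_e=\min\{r_e,\Delta_e/2\}.$$
\item Send $\sigma_e$ along $e$, scaling down at any queue that would be overdrawn.
\item Add the injected data and remove the delivered data.
\end{enumerate}
Our results hold for every tie-breaking rule. In a conflict graph, a link with queue $q$ has weight $\psi(q)=q\min\{1,q/2\}$, and it loses $\min\{1,q/2\}$ when served. We write $q(S)=\sum_{v\in S}q_v$.

\section{Analysis by cuts}\label{s:cuts}
We first put the argument of \cite{AKK,KW} in the form that we need, and explain where interference breaks it. In this section there is one destination. Put
$$\la'=\frac{1-\ep}{1-\ep/2}\le1-\frac\ep2,\qquad b=3\om F.$$
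Let $a_t(S)$ be the amount injected into $S$ in slot $t$. A fraction $1-\ep/2$ of the data injected into $S$ during an interval $J$ leaves $S$ in the offline schedule. It does so in windows that extend $J$ by at most $3\om$ slots. Hence $\sum_{t\in J}(a_t(S)-\la'f_t(S))\le b$. It follows that the quantity defined by
\begin{equation}\label{e:virtual}
y_S(0)=0,\qquad y_S(t+1)=\big(y_S(t)+a_t(S)-\la'f_t(S)\big)^+
\end{equation}
stays in $[0,b]$.

Call $S$ \emph{$g$-separated} if each queue in $S$ exceeds each queue outside $S$ by at least $g$. The empty queue at the destination counts as outside.

\begin{lemma}\label{l:cut}
Suppose that, whenever $S$ is $g$-separated, a protocol sends at least $\la'f_t(S)$ out of $S$ and nothing into $S$. Then its queues never exceed $n(g+2b+4F)+b$.
\end{lemma}
\begin{pf}
Let $\Gamma=g+2b+4F$ and $T_k=\Gamma\sum_{j=1}^k(n-j+1)$. We claim that $q(S)-y_S\le T_{|S|}$ for all $S$ at all times. In one slot the left side increases by at most the inflow to $S$, minus the outflow, plus $\la'f_t(S)$. This is at most $2F$.

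Suppose that the claim first fails at time $t+1$, for a set $S$ of size $k$. At time $t$ we have $q(S)>T_k-2F$, and $q(S')\le T_{|S'|}+b$ for all $S'$. Take $S'=S\setminus\{u\}$ for $u\in S$, and $S'=S\cup\{v\}$ for ordinary $v\notin S$. This gives
$$q_u>\Gamma(n-k+1)-b-2F,\qquad q_v<\Gamma(n-k)+b+2F.$$
The second inequality also holds at the destination. So $S$ is $g$-separated, and $q(S)-y_S$ does not increase in this slot. This is a contradiction. The case $|S|=1$ of the claim gives the bound.
\end{pf}

To see how the hypothesis can fail, take an induced path $a,c,b$ in a conflict graph, with queues $2h,3h,2h$. The set $\{c\}$ is $h$-separated, yet Max-Weight serves $a$ and $b$. We will show that such failures can be compounded.

\section{Main Results}\label{s:main}
The main work is the proof of Theorem~\ref{t:graph}(b). In this section we set up the adversary's tools and state the amplification theorem on which that proof rests.

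In each slot our adversary injects at most $\la$ at each link of an independent set of links that are on. It is therefore $A(1,\ep)$. It uses two moves.
\begin{itemize}
\item To \emph{drain} $v$, switch on $v$ alone and inject nothing. Repeating this brings $q_v$ below any positive bound. If $q_v\ge h\ge2$, it can bring $q_v$ into $[h,h+1)$.
\item Let $A$ and $B$ be disjoint independent sets, with every link of $A$ adjacent to every link of $B$. To \emph{push} from $A$ to $B$, switch on $A\cup B$ and inject $\la$ at each link of $B$.
\end{itemize}
We push only when $q(A)>q(B)$, and either both sets are singletons or all queues in $A$ are at least $2$. Max-Weight then serves exactly $A$. Each link of $B$ gains $\la$. Each link of $A$ loses at most $1$, and exactly $1$ if its queue is at least $2$. Links that are off do not change.

A tall queue is used up when we push from it. What matters is therefore the ability to rebuild it.

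\begin{definition}
Let $v\in U$. The triple $(U,v,h)$ is a \emph{supply} of height $h$ if, from every state, the adversary can reach a state with $q_v\ge h$ while switching on only links of $U$.
\end{definition}

\begin{theorem}\label{t:local}
There are absolute constants $s\ge7$, $\ep_0>0$ and $H_0\ge1$, with $(1-\ep_0)^{4s}\ge1/2$, such that the following holds for $\ep=\ep_0$ in every connected non-complete $G$. Let $(U,v,h)$ be a supply with $h\ge H_0$. Let $W$ be a set of $s$ links outside $U$ such that $W\cup\{v\}$ is connected. Then there is a connected set $Z\supseteq W\cup\{v\}$ with $|Z|\le s+4$ such that $(U\cup Z,v,36sh)$ is a supply.
\end{theorem}

We need four lemmas. The first says that a supply spreads into unused links with no loss of height.

\begin{lemma}[Filling]\label{l:fill}
Let $(U,v,h)$ be a supply, let $W\cap U=\emptyset$, and let $W\cup\{v\}$ be connected. From every state, the adversary can use $U\cup W$ to make all queues in $W\cup\{v\}$ at least $h$ simultaneously.
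\end{lemma}
\begin{pf}
We use induction on $|W|$. Choose $w\in W$ such that $W'=(W\cup\{v\})\setminus\{w\}$ is connected. While $q_w<h$, fill $W'$ and push to $w$ from a neighbor in $W'$. Filling $W'$ does not touch $w$, so each repetition adds $\la$ to $q_w$. At the end, fill $W'$ once more.
\end{pf}

The second lemma bounds the cost of passing through links that may be needed for rebuilding.

\begin{lemma}[Transport]\label{l:transport}
Let $(U,v,h)$ be a supply, and let $P$ be any path with $\ell$ edges from $v$ to $u$. If $g=\la^\ell h/(2\ell+1)\ge1$, then $(U\cup P,u,g)$ is a supply.
\end{lemma}
\begin{pf}
Write $P=p_0,\dots,p_\ell$, and first make $q_{p_0}\ge h$. While $q_{p_0}\ge g$ and some queue on $P$ is below $g$, take the first such link $p_i$ and push from $p_{i-1}$ to $p_i$.

Let $n_i$ count the pushes into $p_i$ so far, with $n_{\ell+1}=0$. If $n_i>0$, then $\la n_i-n_{i+1}\le q_{p_i}<g+1\le2g$. Hence $n_i\le2g\ell\la^{-\ell}$ for all $i$, and the process stops. Throughout it, $q_{p_0}\ge h-2g\ell\la^{-\ell}=g\la^{-\ell}\ge g$. So it stops with all queues on $P$ at least $g$.
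\end{pf}

The third lemma provides an initial supply.

\begin{lemma}[Starting]\label{l:start}
Fix $\la\in(0,1)$. A path with $m$ links gives a supply of height $\la m/2$ at its last link. For every $H\ge1$ there is $n_0$ such that $(U,v,H)$ is a supply whenever $U$ is connected, $|U|\ge n_0$ and $v\in U$.
\end{lemma}
\begin{pf}
One injection shows that $(\{v\},v,\la)$ is a supply. Let $h\ge\la$, and suppose that before each push we can provide a neighbor of $u$ with queue at least $h$. Drain $u$ below $h-\la/2$. Raise it to exactly $h-\la/2$ by pushes, injecting less than $\la$ in the last one if necessary. One further push gives $q_u=h+\la/2$. This takes at most $\lceil h/\la\rceil+1$ pushes.

Along a path, we rebuild the preceding link before each push. Each link then adds $\la/2$ to the height, which proves the first claim.

Suppose instead that $u$ has a supply of height $h$ and $\lceil h/\la\rceil+1$ unused neighbors. Fill these neighbors by Lemma~\ref{l:fill} and use each for one push. This raises the supply at $u$ by $\la/2$. So a link of sufficiently large degree in $U$ has a supply of any prescribed height.

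Now let $\ell=\lceil2H/\la\rceil$. If some link has distance at least $\ell$ from $v$ within $U$, use a path ending at $v$. Otherwise, for large $n_0$, some link has degree large enough for a supply of height $(2\ell+1)\la^{-\ell}H$. Transport that supply to $v$.
\end{pf}

The last lemma equalizes the queues in a small connected set.

\begin{lemma}[Leveling]\label{l:level}
For every $m$ there are $\ep_1,H_1>0$ with the following property. Let $\ep\le\ep_1$, and let $Y$ be a connected set of at most $m$ links whose mean queue is $\mu\ge H_1$. Using only $Y$, the adversary can make every queue in $Y$ at least $0.999\mu$.
\end{lemma}
\begin{pf}
Put $\delta=1/(2000m)$, $H_1=2/\delta$ and $\ep_1=\delta/(2000m^2)$. While two adjacent links $u,v\in Y$ satisfy $q_u\ge q_v+\delta\mu$, push from $u$ to $v$. Each push changes $\sum_{w\in Y}q_w^2$ by
$$-2q_u+2\la q_v+1+\la^2\le-2\delta\mu+2\le-\delta\mu.$$
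This sum starts at no more than $m^2\mu^2$, so there are at most $m^2\mu/\delta$ pushes. Each lowers $q(Y)$ by $\ep$, so the mean falls by at most $\mu/2000$. At the end, connectivity implies that any two queues in $Y$ differ by at most $m\delta\mu=\mu/2000$.
\end{pf}

\section{Proofs of Theorems}
\subsection{Proof of Theorem~\ref{t:local}}
We begin with the moves on four links.

\begin{lemma}\label{l:path}
For all sufficiently small $\ep$ and sufficiently large $h$ the following holds. Let $(U,p_0,h)$ be a supply, and let $p_0,p_1,p_2,p_3$ be an induced path with $p_1,p_2,p_3\notin U$. Then $(U\cup\{p_1,p_2,p_3\},p_3,1.002h)$ is a supply.
\end{lemma}
\begin{pf}
Fill the four links and drain each into $[h,h+1)$. To \emph{reset} a link is to return it to this interval. By Lemma~\ref{l:fill} we can reset $p_0$ without touching $p_1,p_2,p_3$, and we can reset both $p_0$ and $p_1$ without touching $p_2,p_3$.

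Let $\alpha=h/100$ and perform the four phases below. The table shows nominal queues in units of $\alpha$, computed with $\la=1$ and without rounding. The margin of a push from $A$ to $B$ is $q(A)-q(B)$.
\begin{center}
\begin{tabular}{c|l|c|c|c|c}
Phase & Push & Repetitions & Reset after each push & Final queues & Final margin\\\hline
1 & $\{p_1,p_3\}$ to $p_2$ & $\lceil48\alpha\rceil$ & $p_0,p_1$ & $(100,100,148,52)$ & 4\\
2 & $\{p_0,p_2\}$ to $p_1$ & $\lceil72\alpha\rceil$ & $p_0$ & $(100,172,76,52)$ & 4\\
3 & $p_2$ to $p_3$ & $\lceil11\alpha\rceil$ & none & $(100,172,65,63)$ & 2\\
4 & $p_1$ to $\{p_0,p_2\}$ & $\lceil2\alpha\rceil$ & none & $(102,170,67,63)$ & 1
\end{tabular}
\end{center}
The nominal margin decreases within each phase, so it is always at least $\alpha$. As long as the pushes act as intended, each true queue differs from its nominal value by at most $5+\ep(133\alpha+4)\le\alpha/10$. A margin involves at most three queues, so the true margin is positive. By induction, all pushes act as intended.

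The four queues end with total at least $401.6\alpha$, so their mean is at least $1.004h$. Lemma~\ref{l:level} now makes each of them larger than $1.002h$.
\end{pf}

We now prove the theorem. For an integer $D$ put $M=1600D$ and $s=15D^2M(D+4)$. Since $s$ is polynomial in $D$, we can fix $D$ so that
\begin{equation}\label{e:D}
1.002^D\ge(5s)^2\cdot36s.
\end{equation}
Next fix $\ep_0$ so small that $\la^{4s}\ge1/2$, that Lemma~\ref{l:path} applies, and that Lemma~\ref{l:level} applies with $m=s+4$. Finally take $H_0$ sufficiently large. Every supply below has height at least $H_0/(5s)$.

There is an induced path $a,c,b$ in $G$ with $N[v]\subseteq N[c]$. If $v$ has two non-adjacent neighbors, take $c=v$. Otherwise $N[v]$ is a clique. As $G$ is connected and not complete, some neighbor $c$ of $v$ then has a neighbor $b\notin N[v]$, and we take $a=v$.

Let $Z=W\cup\{v,a,c,b\}$, which is connected. By Lemma~\ref{l:transport}, transport between two links of $Z$ loses a factor of at most $2(2s+7)\le5s$. By (\ref{e:D}), it suffices to find a supply of height $1.002^Dh/(5s)$ at some link of $Z$, using only $U\cup Z$.

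Let $T$ be a breadth-first search tree, rooted at $v$, of the subgraph induced by $W\cup\{v\}$.

\medskip\noindent{\bf Case I: $T$ has depth at least $3D$.}
A path from the root of $T$ is induced in $G$, and its links other than $v$ lie outside $U$. Apply Lemma~\ref{l:path} $D$ times along such a path. The resulting height is $1.002^Dh$.

\medskip\noindent{\bf Case II: $T$ has depth less than $3D$.}
Then $T$ has at least $s/(3D)$ leaves. We will find many disjoint regions, each much larger than the distances between them.

Call a vertex \emph{heavy} if its subtree has at least $M$ leaves. The heavy vertices form a subtree $T_0$ containing $v$. A \emph{branch} at a heavy vertex is the subtree of one of its non-heavy children. At each heavy vertex, group the branches greedily into \emph{bundles} with between $M$ and $2M$ leaves, so that fewer than $M$ leaves are left over. Every bundle has at least two branches.

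Let $k$ be the number of bundles. Every leaf of $T_0$ carries a bundle, so $|T_0|\le3Dk$. Counting the leaves of $T$ gives
$$\frac{s}{3D}\le2Mk+M|T_0|\le5DMk.$$
Thus $k\ge D+4$. Choose $D+1$ bundles that avoid $a,c,b$, and number them $0,\dots,D$. From bundle $j$ remove a branch with the fewest leaves, and let $W_j$ be the set of remaining links. Then $|W_j|\ge M/2=800D$.

If bundle $j$ is carried by $v$, put $(a_j,c_j,b_j)=(a,c,b)$. Otherwise let $c_j$ be the vertex that carries it, $a_j$ the parent of $c_j$, and $b_j$ the root of the removed branch. The depths of $a_j$ and $b_j$ then differ by two, so they are not adjacent. In both situations:
\begin{itemize}
\item $a_j,c_j,b_j$ is an induced path that avoids all the sets $W_i$;
\item $W_j\cup\{c_j\}$ is connected (at the root this uses $N[v]\subseteq N[c]$);
\item for $j<D$, a path in $T_0\cup\{c\}$ with at most $6D$ links joins $c_j$ to $c_{j+1}$, and it avoids all the $W_i$.
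\end{itemize}
Let $U_0=U\cup(Z\setminus\bigcup_iW_i)$ and $U_{j+1}=U_j\cup W_j$. Transport from $v$ within $T_0\cup\{c\}$ gives a supply $(U_0,c_0,h/(5s))$.

We claim that a supply $(U_j,c_j,g)$ gives a supply $(U_{j+1},c_{j+1},1.1g)$. First fill $W_j\cup\{c_j\}$ to height $g$. Let $Y$ consist of $W_j$, the path from $c_j$ to $c_{j+1}$, and the links $a_{j+1},b_{j+1}$. This set is connected, lies in $U_{j+1}$, and has at most $8D$ links outside $W_j$. Its mean queue is therefore at least $0.99g$. Leveling makes all its queues at least $0.98g$.

Now push from $\{a_{j+1},b_{j+1}\}$ to $c_{j+1}$ while the queue at $c_{j+1}$ is below $1.1g$. During the first $0.2g$ pushes the two served queues have total at least $1.56g$, so these pushes act as intended. At most $0.12g/\la+1\le0.2g$ pushes are needed. This proves the claim.

After $D$ steps the height is $1.1^Dh/(5s)$, which suffices. \hfill$\Box$

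\subsection{Proof of Theorem~\ref{t:graph}(b)}
It is enough to treat $\ep=\ep_0$. Let $K=36s$, and take $n_0$ from Lemma~\ref{l:start} with $H=KH_0$. Assume that $n>n_0$.

In a rooted spanning tree of $G$, choose a lowest vertex $v_0$ with at least $n_0$ proper descendants. Each of its child subtrees has at most $n_0$ vertices. Let $U_0$ consist of $v_0$ and some of these subtrees, with total size in $[n_0,2n_0)$. Then $(U_0,v_0,KH_0)$ is a supply, and the graph $G'=G-(U_0\setminus\{v_0\})$ is connected.

We grow a set $U$, starting from $U_0$. Call $v\in U$ \emph{open} if there is a set $W$ of $s$ links outside $U$ with $W\cup\{v\}$ connected. Otherwise call it \emph{closed}. A closed link stays closed as $U$ grows.

We follow a walk that initially consists of $v_0$ alone. If the current link $v$ is open, we perform an \emph{amplification}:
\begin{enumerate}
\item transport the present supply to $v$;
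\item apply Theorem~\ref{t:local} at $v$, and add its set $Z$ to $U$;
\item insert at the current position a walk of length at most $4s$ that starts at $v$, visits all of $Z$ within $Z$, and returns to $v$.
\end{enumerate}
If the current link is closed, we advance one step, or stop if the walk has ended.

We first check the heights. Let $\ell_j$ be the number of steps taken between amplifications $j-1$ and $j$. The walk grows by at most $4s$ at each amplification, so $\ell_1+\dots+\ell_j\le4sj$. By Lemma~\ref{l:transport} and the inequality of arithmetic and geometric means, the height after the $j$th transport is at least
$$H_0K^j\prod_{i=1}^j\frac{\la^{\ell_i}}{2\ell_i+1}\ \ge\ H_0\left(\frac{K\la^{4s}}{8s+1}\right)^j\ \ge\ 2^jH_0.$$
By induction, every use of Lemma~\ref{l:transport} and Theorem~\ref{t:local} is justified.

Each amplification enlarges $U$, so the process stops after some number $k$ of them. Let $U'$ consist of $v_0$ and all the sets $Z$. Then $|U'|\le1+2sk$, and all links of $U'$ are closed. The components of $G-U$ adjacent to a closed link have fewer than $s$ links in total. Since $G'$ is connected, every component of $G-U$ is adjacent to $U'$. Therefore
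$$n\le|U_0|+s|U'|\le2n_0+s(1+2sk).$$
So $k\ge n/(2s^2)-O(1)$, and $Q(G)\ge2^k$. Bounded values of $n$ are covered by $Q(G)\ge\la$ and a small choice of the constant in the theorem. \hfill$\Box$

\subsection{Proof of Theorems~\ref{t:nested} and \ref{t:graph}(a)}
For a vector $x\ge0$ that vanishes at the destination, put
$$w_x(r)=\sum_{e=(u,v)}r_e(x_u-x_v)^+=\int_0^\infty r\big(\partial\{v:x_v>\theta\}\big)\,d\theta.$$
Since $(r_e-\sigma_e)\Delta_e\le r_e^2/2$, the objective of Max-Weight satisfies
\begin{equation}\label{e:obj}
w_q(r)-F^2/2\le\sum_e\sigma_e\Delta_e\le w_q(r).
\end{equation}

\noindent{\bf Nested rate sets.}
The sets $\{v:q_v>\theta\}$ form a chain, so one rate vector maximizes the integrand for all $\theta$. If $S$ is $g$-separated, it equals $\{v:q_v>\theta\}$ on an interval of length at least $g$. By (\ref{e:obj}), the vector $r$ chosen by Max-Weight then satisfies
$$g\,\big(f_t(S)-r(\partial S)\big)\le F^2/2.$$
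Take $g=2F+F^2/(\ep R_{\min})$. As $f_t(S)$ is zero or at least $R_{\min}$, we get $r(\partial S)\ge(1-\ep/2)f_t(S)\ge\la'f_t(S)$. Since $g\ge2F$, all edges leaving $S$ carry their full rates. No data enters $S$.

Lemma~\ref{l:cut} now gives Theorem~\ref{t:nested}(a). It also gives the first assertion of (b), where $F$ and $R_{\min}$ are constants.

The rate sets of a complete conflict graph are nested: serve a link that is on, taken from the smallest set of the chain that contains one. Here $F=R_{\min}=1$, which gives the upper bound in Theorem~\ref{t:graph}(a). The lower bound follows from Lemma~\ref{l:start}.

\medskip\noindent{\bf A pattern that is not nested.}
Let $R\in\mathcal R$ be such a pattern, with $k$ ordinary nodes. Choose a shortest chain $S_1\supset\dots\supset S_j$ that has no common maximizer, and put $S=S_j$. Let $x$ be the multiple of
$$\mathbf 1_{S_1}+\dots+\mathbf 1_{S_{j-1}}+\tau\mathbf 1_S$$
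whose largest entry is $1$. Thus $x=1$ on $S$. Since $R$ is finite, we can take $\tau>0$ so small that every maximizer of $w_x$ maximizes each of the first $j-1$ cuts. Hence there is $\eta>0$ such that every maximizer has $r(\partial S)\le f(S)-\eta$.

If $\|q-Hx\|_\infty\le\gamma H$, then by (\ref{e:obj}) the objective of Max-Weight is within $2\gamma HF+F^2/2$ of $Hw_x(r)$. Fix $\gamma>0$ small enough that, for all large $H$, Max-Weight chooses a maximizer of $w_x$ in every such state.

By closure under jamming, the adversary can offer any one node an edge to the destination, of some fixed rate $\rho\in(0,F]$, with all other edges off. We again call this draining. Let $r^*\in R$ attain $f(S)$. A \emph{round} has two parts:
\begin{enumerate}
\item offer $R$ for one slot, and inject $\la r_e^*$ at the tail of each edge $e$ leaving $S$;
\item drain each ordinary node of the pattern outside $S$ for $\lceil F/\rho\rceil$ slots.
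\end{enumerate}
The offline schedule uses $r^*$ and then the draining slots. It delivers all this data within the round, at load $\la$.

Assume that $\ep F\le\eta/2$. A round changes each queue by at most $3F$. If it starts with $\|q-Hx\|_\infty\le\gamma H$, it increases $q(S)$ by at least $\la f(S)-f(S)+\eta\ge\eta/2$. Put $\delta=\eta\gamma/(26Fk)$, which does not depend on $\ep$. Running $\lfloor\gamma H/(6F)\rfloor$ rounds proves the following for all $H$ at least some constant $H_2$:
\begin{itemize}
\item[$(*)$] If $Hx_i\le q_i\le Hx_i+\rho$ at all $k$ nodes, the adversary can raise some queue to at least $(1+2\delta)H$ in $O(H)$ slots.
\end{itemize}

Call $(m,H)$ \emph{achievable} if, from every state and for any $m$ ordinary nodes, the adversary can raise one of them to at least $H$ without touching the other nodes. We also require the offline schedule to have delivered everything at the end.

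If $(m,H)$ is achievable and $H\ge H_2$, then so is $(m+k-1,(1+2\delta)H)$. Indeed, raise $k$ nodes to height $H$ one after another, setting each aside when it is ready. Then drain them into the intervals of $(*)$ and apply $(*)$.

To start the induction, fix $\ep$ so that also $1/\la\le1+\delta/2$. Fix $H\ge\max\{H_2,H_2/\delta,2\rho/\delta\}$. Drain $k$ nodes below $\rho$, inject a burst $Hx_i$ at each node $i$ in a slot with all edges off, and apply $(*)$. Then drain each of the $k$ nodes for $\lceil H/(\la\rho)\rceil$ slots, in which the offline schedule delivers the bursts. In these slots Max-Weight removes at most $H/\la+\rho\le(1+\delta)H$ from each node. So $(k,\delta H)$ is achievable, with $\delta H\ge H_2$.

All offline delays are bounded by a constant $\om$, since bursts occur only in this starting step. Iterating gives a queue of size $(1+2\delta)^{\Omega(n/k)}$. \hfill$\Box$

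\subsection{Proof of Theorem~\ref{t:two}}
Let $x_v$ and $y_v$ be the queues at $v$ for the destinations $d_1$ and $d_2$. On the offered edge, Max-Weight moves the commodity with the larger positive differential. Call $(m,h)$ achievable if, from every state, for any $m$ ordinary nodes and either commodity, the adversary can raise that commodity to at least $h$ at one of these nodes. It may touch $d_1$ and $d_2$, but no other ordinary node. By symmetry we need only raise $x$.

First, $(2,100)$ is achievable. Repeat the following while $x_u<100$. Inject $100$ units for $d_1$ at $v$. Offer $(u,v)$ and inject $\la$ for $d_1$ at $u$. Then offer $(v,d_1)$ for $\lceil100/\la\rceil+1$ slots. When $(u,v)$ is offered we have $x_v>x_u$, so $x_u$ gains $\la$. The offline delay is $O(1/\la)$.

To \emph{exhaust} an edge, offer it without injections until both differentials are at most $1$. Consider a commodity for which the head of the edge is not the destination. Its queue at the head does not decrease, and it ends at no less than the initial average of the two queues minus $1/2$. Its queue at the tail ends at no less than the smaller of its initial value and this average.

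Suppose that $(m,h)$ is achievable, with $h\ge100$. Among $m+3$ nodes, obtain distinct $w,v,u,z$ with $x_w,x_v,x_u,y_z\ge h$. Exhaust $(w,d_2)$, then $(v,d_2)$, and then $(z,u)$. The first step gives $x_{d_2}\ge(h-1)/2$, and after all three we have
$$x_v\ge3h/4-1,\qquad y_v\le1,\qquad x_u\ge h,\qquad y_u\ge h/2-1.$$

While $x_u<(1+\la/25)h$, repeat two slots: offer $(u,v)$ and inject $\la$ for $d_1$ at $u$, and then offer $(v,d_1)$. The offline schedule delivers this data in the same two slots. During the first $h/25+1$ repetitions,
$$y_u-y_v\ge0.42h-4>0.33h+2\ge x_u-x_v.$$
So Max-Weight moves the second commodity on $(u,v)$, and $x_u$ gains $\la$ each time. Hence $(m+3,(1+\la/25)h)$ is achievable, and the theorem follows by induction. \hfill$\Box$

\section{Queue sizes at every load}\label{s:sizes}
Some standard networks need no assumption of high load. In the $m\times m$ input-queued switch, the links are the cells of a matrix, and two links conflict if they share a row or a column. In the $m\times m$ grid with node-exclusive interference, the links are the edges of the grid, and two links conflict if they share a node. Both graphs have $\kappa\le2$.

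\begin{theorem}\label{t:switch}
Fix any load $\la\in(0,1)$ and let $\om=1$.
\begin{itemize}
\item[(a)] The switch and the grid have $Q(G)=\Omega\big(2^{\lfloor m/2\rfloor^2}\big)$.
\item[(b)] The maximum of $Q(G)$ over conflict graphs with $n$ links is $n^{(1/2+o(1))n}$.
\end{itemize}
\end{theorem}
\begin{pf}
(a) Let $(U,v,h)$ be a supply with $h\ge2$. Let $Z$ be an induced four-cycle outside $U$ that contains a neighbor $w$ of $v$, and let $c\in Z\setminus\{w\}$. While $q_c<2h$, fill $Z\setminus\{c\}$ and push to $c$ from its two neighbors in $Z$. This gives the supply $(U\cup Z,c,2h)$.

The switch contains $\lfloor m/2\rfloor^2$ disjoint $2\times2$ blocks, each an induced four-cycle. In serpentine order, every link of a block conflicts with a link of the next.

In the grid, use the same number of node-disjoint unit squares, again in serpentine order. Join consecutive squares by a grid edge, to which the supply passes without loss by Lemma~\ref{l:fill}. This edge conflicts with two sides of each square, so we can choose $c\ne w$ adjacent to it.

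In both networks, a constant number of cycles gives an initial supply of height $2$ by Lemma~\ref{l:start}. Each later cycle doubles the height.

(b) The upper bound follows from Theorem~\ref{t:graph}(c). For the lower bound, let $g=\lfloor\sqrt{n/\log n}\rfloor$. Take a complete bipartite graph with one side $X$ of size $g^2$. A path with $O(g/\la)$ links gives a supply of height at least $20g/\la$ on the other side.

Given such a supply of height $h$ at $v\notin X$, raise $v$ to at least $h$ and drain all links of $X$ below $1$. Split $X$ into $g$ groups of size $g$, and push $\lfloor h/(4g)\rfloor$ times from $v$ to each group. Throughout, $q_v\ge3h/4$ and each group has total at most $g+h/4$, so the pushes act as intended. Every queue in $X$ is now at least $\la h/(5g)\ge2$.

We can therefore push from $X$ to an unused link $u\notin X$ as long as $q_u<\la gh/5$, rebuilding $X$ before each push. Thus each unused link multiplies the height by $\la g/5$. There are $n-o(n)$ such links.
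\end{pf}

\section{Variants of Max-Weight}
\subsection{Greedy scheduling}
The greedy protocol scans the links that are on in decreasing order of queue size. It selects each link that does not conflict with an earlier selection. It is usually regarded as a cheap approximation to Max-Weight. At light load, however, its worst-case queues can be exponentially smaller.

\begin{theorem}
On any conflict graph, under any $A(\om,\ep)$ adversary of load $\la\le1/(2\kappa-1)$, the greedy protocol has queues of size $O(\om n^2)$.
\end{theorem}
\begin{pf}
A $2$-separated set $S$ is scanned first. The links selected in $S$ thus form a maximal independent set among the links of $S$ that are on, and each sends one unit. As in \cite{CKLS}, each selected link excludes at most $\kappa$ members of any independent set, counting itself. So at least $f_t(S)/\kappa$ leaves $S$. Finally $\la'=2\la/(1+\la)\le1/\kappa$, and Lemma~\ref{l:cut} applies with $F\le n$.
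\end{pf}

On the switch and the grid this covers all loads up to $1/3$. At the same loads exact Max-Weight has exponential queues, by Theorem~\ref{t:switch}.

\subsection{Other exponents}
The protocol Max-Weight$(\beta)$ of \cite{LJA} gives a link the weight $q^\beta\min\{1,q/2\}$. No fixed exponent avoids our lower bound.

\begin{theorem}
For every fixed $\beta>0$, Theorem~\ref{t:graph}(b) holds for Max-Weight$(\beta)$, with constants depending on $\beta$.
\end{theorem}
\begin{pf}
Lemmas~\ref{l:fill}--\ref{l:level} use only pushes between single links, which do not depend on $\beta$. The proof of Lemma~\ref{l:level} works with any constant below $1$ in place of $0.999$. Other pushes now require $\sum_{v\in A}q_v^\beta>\sum_{v\in B}q_v^\beta$. They occur in two places.

In Lemma~\ref{l:path}, measure nominal queues in units of $h$. Define $x\in(0,1)$ and $y\in(x,1+x)$ by
$$(1+x)^\beta=1+(1-x)^\beta,\qquad(1+y)^\beta=1+(1+x-y)^\beta.$$
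Both exist by the intermediate value theorem. Running the first two phases for lengths $x$ and $y$ gives the queues $(1,\,1+y,\,1+x-y,\,1-x)$. Since $y>x$, the two equations imply that the third queue exceeds the fourth. So phase 3 can run for a positive length with a positive margin.

Phase 3 lowers the third queue. Hence phase 4 can also run for a positive length with a positive margin, and it raises the total above $4$. By continuity, we may shorten the first two phases slightly so that all four margins stay positive. Leveling then gives a gain greater than $1$ that depends only on $\beta$.

In Case II of Theorem~\ref{t:local}, choose $\gamma\in(0,1/5)$ with $2(1-5\gamma)^\beta>(1+\gamma)^\beta$. Take the constant $M/D$ so large that leveling leaves all queues in $Y$ at least $(1-\gamma)g$. At most $4\gamma g$ pushes then raise $c_{j+1}$ to $(1+\gamma)g$.

In both cases the total gain is exponential in $D$. The rest of the proof is unchanged.
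\end{pf}

\section{Conclusion}
We have determined when Max-Weight has small worst-case queues in two adversarial models. Among connected conflict graphs at high load, only the complete graph avoids exponential queues. Among mobile networks with one destination, generated by a finite family closed under jamming, only nested rate sets avoid them at every load below one.

The dependence on the load remains open. Switches and grids have exponential queues at every load, but our proof for paths and general trees needs a load close to one. We do not know whether these graphs have polynomial queues at light load, or where the transition would lie.

\appendix[Remaining proof of Theorem~\ref{t:graph}]
We prove part (c). In a given slot, let $I$ be the independent set used by the offline schedule and $A$ the one used by Max-Weight. For each link $e$ define $y_e$ as in (\ref{e:virtual}), with the indicator of $e\in I$ in place of $f_t(S)$. The argument given there shows that $0\le y_e\le b$, where now $b=3\om$.

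Put $z_e=(q_e-y_e)^+$ and $P(S)=\sum_{e\in S}z_e^2$. We have $|\psi(q_e)-z_e|\le b$. Hence every independent set $A'$ of links that are on satisfies
\begin{equation}\label{e:opt}
z(A)\ge z(A')-2nb.
\end{equation}
After the slot, $z_e$ is at most $(z_e+\la'\mathbf 1_{e\in I}-\sigma_e)^+$. Also $z_e\sigma_e\ge z_e-2$ for $e\in A$. Writing $X=z(I\cap S)$, we obtain two bounds on the change in $P(S)$:
\begin{equation}\label{e:drift}
\Delta P(S)\le2X+n,\qquad \Delta P(S)\le2\la'X-2z(A\cap S)+5n.
\end{equation}

Let $M=24\sqrt\kappa/\ep$ and $H_j=HM^{n-j}$, where $H=C_1\om n^3/\ep^2$ and $C_1$ is a large absolute constant. We claim that
$$P(S)\le H_1^2+\dots+H_{|S|}^2$$
for all $S$ at all times. Consider the first slot after which this fails, say for a set $S$ of size $k$. All quantities below refer to the start of that slot.

The set $I\cap S$ is non-empty, since otherwise no $z_e$ in $S$ increases. By (\ref{e:drift}), $P(S)$ is within $2X+n$ of its bound. Comparing with the bounds for $S\setminus\{e\}$ and for the set of all links gives
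$$z_e^2>H_k^2-2X-n\quad(e\in S),\qquad P(S^c)\le2H_k^2/M^2+2X+n.$$
For $e\in I\cap S$ we have $X\ge z_e$. The first inequality then gives $X\ge H_k/2$, so $2X+n\le3X$.

We also have $|I\cap S|\le2X/H_k$. This is immediate if $X\ge nH_k$. Otherwise $2X+n\le3nH_k\le3H_k^2/4$, and so $z_e\ge H_k/2$ for every $e\in S$.

Let $A'$ consist of $I\cap S$ and those links of $A\setminus S$ that have no neighbor in $I\cap S$. This set is independent. Each link of $I\cap S$ has at most $\kappa$ neighbors in $A\setminus S$. By the Cauchy--Schwarz inequality, their $z$-values sum to at most $\sqrt{\kappa P(S^c)}$. So (\ref{e:opt}) gives
\begin{align*}
z(A\cap S)&\ge X-|I\cap S|\sqrt{\kappa P(S^c)}-2nb\\
&\ge X-\frac{2\sqrt{2\kappa}}{M}X-n\sqrt{3\kappa X}-2nb\\
&\ge(1-3\ep/8)X+3n.
\end{align*}
The last step uses $2\sqrt{2\kappa}/M\le\ep/8$, $\kappa\le n$, $X\ge H/2$ and the choice of $C_1$. Since $\la'\le1-\ep/2$, the second bound in (\ref{e:drift}) now gives $\Delta P(S)<0$. This contradiction proves the claim.

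Taking $|S|=1$ yields $q_e\le HM^{n-1}+b\le\om\,(C\sqrt\kappa/\ep)^{n+1}$ for an absolute constant $C$. \hfill$\Box$
\end{document}
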